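# The size of relaxations at a prescribed distance from the cardinality-constrained Boolean quadric polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors in the exponent, the size of the smallest linear or semidefinite relaxation within normalized $\ell_1$ distance $\varepsilon$ of the Boolean quadric polytope with $n$ variables and cardinality $k$. Let $1\le k\le n/2$, let $\varepsilon$ be at most a small absolute constant, and put $r=\min\{k,\varepsilon^{-2}\ln(en/k)\}$. In both models the optimal size is $n^{\Theta(1)}(n/k)^{\Theta(r)}$. For symmetric formulations it is $(n/r)^{\Theta(r)}$, which lift-and-project attains. In particular, when $k=\Theta(n)$, a linear program of size $n^2\,2^{O(1/\varepsilon^2)}$ reaches distance $\varepsilon$, whereas for fixed $\varepsilon$ and large $n$ every symmetric formulation needs size $n^{\Omega(1/\varepsilon^2)}$.

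**Keywords:** Boolean quadric polytope, extended formulations, lift-and-project, semidefinite relaxations, Hausdorff distance.

## 1. Introduction

Write $1_S$ for the incidence vector of a subset $S$ of $[n]=\{1,\dots,n\}$, and consider the polytopes
$$
U^n=\operatorname{conv}\{1_S1_S^\top: S\subseteq[n]\},\qquad U^n_k=\operatorname{conv}\{1_S1_S^\top: S\subseteq [n],\ |S|=k\}.
$$
They are the Boolean quadric polytope and its cardinality-constrained version, in matrix form. Ben-Ameur [6] measured the quality of a relaxation of $U^n_k$ by its $\ell_1$ Hausdorff distance to $U^n_k$, divided by $2k^2$. By duality, this normalized distance is at most $\varepsilon$ exactly when the relaxation has additive error at most $2\varepsilon k^2$ on every objective with coefficients in $[-1,1]$. The densest $k$-subgraph problem is the standard example.

The guarantees in [6] concern one family of liftings. We ask how large a relaxation at distance $\varepsilon$ must be when all linear and semidefinite liftings are allowed, and whether lift-and-project is the best way to obtain one.

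Section 2 discusses earlier work, and Section 3 describes the results and fixes notation. The relaxations are constructed in Section 4. Section 5 proves the matching lower bounds and ends with the main theorems. Some remarks close the paper.

## 2. Related work

The facial structure of the two polytopes is studied in [29, 16]. The relaxation of [6] has one variable for each $r$-subset of $[n]$, and its normalized distance to $U^n_k$ is at most $1-(r/k)^2$. A second bound, $1-k/n$, is also stated there. We do not use it, and its proof appears to need a correction: the induction deletes a row and a column but counts only the entries of the row.

Additive guarantees for hierarchies on dense problems are given in [17, 3, 8, 34]. Our Lemma 2 is an instance of the entropy argument used in the last three of these papers. Barman [4] gave a quasi-polynomial additive approximation scheme for dense subgraph problems. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary for densest $k$-subgraph at constant accuracy [11]. Under the same hypothesis, Golowich [20] showed that the exponent $\varepsilon^{-2}\log n$ is nearly optimal for the related problem of free games, in a range of $\varepsilon$.

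A dense constraint satisfaction problem can be estimated within $\varepsilon$ from a random sample of its variables [1, 31]. The optimal sample size $O(\varepsilon^{-2})$ was obtained recently in [5, 7, 22]. Our Lemma 3 is a cardinality-constrained analogue, and we claim no novelty for its dependence on the sample size.

Lower bounds for arbitrary liftings rest on factorizations of slack matrices [33, 21, 10]. Exponential bounds for linear formulations of the Boolean quadric polytope are proved in [19], and for certain multiplicative approximations in [9]. Lee, Raghavendra and Steurer [26] proved superpolynomial semidefinite bounds. Kothari and Lin [24] obtained the bound $\exp(\Omega(n/\log^2n))$ for approximating Max-3-XOR, by factorizing a noisy matrix-valued function. Pelleriti and Pokutta [30] obtained $\exp(\Omega(n))$, using a truncated noise kernel and encodings with exact bounded independence. These hard instances are sparse. Their additive gaps are of order $n$, which on our scale corresponds to $\varepsilon$ of order $1/n$.

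Our Lemmas 5 and 6 follow the strategy of [24, 30]. Truncated planted densities appear earlier in [2] and, for linear formulations, in [12]. We need only a weak approximation lemma, in which the noise depends on the dimension, and we prove it directly.

For constraint satisfaction problems with unrestricted instances, the Sherali–Adams and Lasserre hierarchies are optimal among linear and semidefinite relaxations of polynomial size, respectively [13, 26]. The proofs hide a small instance among many unused variables, which destroys an additive gap of order $n^2$. In the other direction, symmetry is known to increase the size of exact formulations of some matching and cycle polytopes [23]. Our treatment of symmetric semidefinite formulations follows [15].

## 3. Contributions and further notation

Let $\mathcal S^R$ be the space of real symmetric matrices of order $R$, and $\mathcal S^R_+$ its positive semidefinite cone. On $\mathcal S^n$ we use the norm $\|X\|_1=\sum_{i,j}|X_{ij}|$, with unit ball $\mathcal B$. An *$\varepsilon$-relaxation* is a convex set $K$ such that
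$$
U^n_k\subseteq K\subseteq U^n_k+2\varepsilon k^2\mathcal B .
$$

A *lift of size $R$* is a representation $K=\pi(\mathcal S^R_+\cap\mathcal A)$, where $\mathcal A$ is an affine subspace and $\pi$ is an affine map. The lift is *linear* if $\mathcal A$ consists of diagonal matrices. By introducing slack variables, a projection of a polytope with $R$ inequalities has a linear lift of size $R$.

The lift is *symmetric* if there is an orthogonal representation $g\mapsto O_g$ of the group of $n\times n$ permutation matrices such that
$$
O_g\mathcal AO_g^\top=\mathcal A,\qquad \pi(O_gZO_g^\top)=g\,\pi(Z)\,g^\top\quad (Z\in\mathcal A).
$$
The liftings of [6] and the Sherali–Adams and Lasserre relaxations are symmetric.

Let $\mathrm{sdp}_\varepsilon(n,k)$ and $\mathrm{lp}_\varepsilon(n,k)$ be the smallest sizes of a lift and of a linear lift of an $\varepsilon$-relaxation. The superscript "sym" restricts the minimum to symmetric lifts. Throughout, $1\le k\le n/2$ and
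$$
L=\ln(en/k),\qquad r_\varepsilon=\min\{k,\;L/\varepsilon^2\},
$$
with $r_\varepsilon=k$ when $\varepsilon=0$.

For all $\varepsilon$ between $0$ and an absolute constant, Theorems 1 and 2 give the following values. The implied constants are absolute, and the values are the same for linear and semidefinite lifts.

| Lifts allowed | Logarithm of the optimal size |
|---|---|
| all | $\Theta\big(\ln n+r_\varepsilon\ln(en/k)\big)$ |
| symmetric | $\Theta\big(r_\varepsilon\ln(en/r_\varepsilon)\big)$ |

The lower bounds use no complexity assumption. In this range of $\varepsilon$, the theorems have the following consequences.

* Semidefinite lifts have at most a polynomial advantage over linear ones.
* If $k\le n^{1-a}$ for a fixed $a>0$, lift-and-project is optimal up to a polynomial among all semidefinite lifts.
* If $k=\Theta(n)$, it is not. For example, distance $1/\sqrt{\ln n}$ is reached by a linear program of polynomial size, while symmetric semidefinite lifts need size $n^{\Theta(\ln n)}$.
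* For fixed $\varepsilon>0$, polynomial size is possible exactly when $\min\{k,\,L^2/\ln n\}$ stays bounded.

We write $h_K(W)=\sup_{X\in K}\langle W,X\rangle$ for the support function. The $\ell_1$ Hausdorff distance between compact convex sets $K,K'\subseteq\mathcal S^n$ is the maximum of $|h_K(W)-h_{K'}(W)|$ over
$$
\mathcal W=\{W\in\mathcal S^n:\ |W_{ij}|\le1\text{ for all }i,j\}.
$$
We often use the estimate $\sum_{j\le d}\binom mj\le(em/d)^d$ for $1\le d\le m$.

## 4. Linear relaxations through sampling and lifting

The construction applies lift-and-project to many short random lists of variables and takes the Minkowski average of the resulting polytopes.

Put $\alpha=k/n$. For a list $I=(i_1,\dots,i_m)\in[n]^m$, let $\mu_I=\frac1m\sum_a e_{i_a}$ be its empirical distribution, and define
$$
\Delta_I=\Big\{p\in\mathbb R^n:\ 0\le p\le\mu_I/\alpha,\ \sum_ip_i=1\Big\},\qquad
\mathcal C_I=\operatorname{conv}\{pp^\top:p\in\Delta_I\}.
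$$
For the list $(1,\dots,n)$ we write simply $\mu$, $\Delta$ and $\mathcal C$.

**Lemma 1.** $k^{-2}U^n_k\subseteq\mathcal C\subseteq k^{-2}U^n_k+\frac2k\mathcal B$.

*Proof.* The first inclusion holds because $1_S/k\in\Delta$ when $|S|=k$.

For the second, let $p\in\Delta$ and round $x=kp$ as in [32]. As long as two coordinates $i,j$ are fractional, make a random step of mean zero along $e_i-e_j$ that stays in $[0,1]^n$ and makes one of them integral. The process ends at a vector $1_S$ with $|S|=k$. The matrix $\mathbb E\,1_S1_S^\top-xx^\top$ is a nonnegative combination of matrices $(e_i-e_j)(e_i-e_j)^\top$. Its norm is therefore at most twice its trace, and its trace is $\sum_ix_i(1-x_i)\le k$. ∎

Fix an integer $r\ge2$. Consider the exchangeable distributions of a sequence $(t_1,\dots,t_r)\in[m]^r$ that satisfy
$$
\Pr[t_1=a_1,\dots,t_r=a_r]\le\frac1{\alpha m}\Pr[t_1=a_1,\dots,t_{r-1}=a_{r-1}] \tag{1}
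$$
for all $a_1,\dots,a_r$. This is a lift-and-project system. It comes from multiplying the constraints $0\le p_a\le 1/(\alpha m)$ on a probability vector by monomials of degree $r-1$ and linearizing. It has one variable per multiset of size $r$, and at most $(m+1)\binom{m+r}r$ inequalities.

Let $\mathcal P_I\subseteq\mathcal S^n$ be the polytope formed by the resulting laws of the pair $(i_{t_1},i_{t_2})$.

**Lemma 2.** $\mathcal C_I\subseteq\mathcal P_I\subseteq\mathcal C_I+\sqrt{2L/(r-1)}\;\mathcal B$.

*Proof.* The map $a\mapsto i_a$ sends the distributions on $[m]$ bounded by $1/(\alpha m)$ onto $\Delta_I$. Independent draws from such a distribution satisfy (1). This gives the first inclusion.

Now take any feasible distribution. By summing (1) and using exchangeability, the conditional law of $t_{j+1}$ given $t_1,\dots,t_j$ is bounded by $1/(\alpha m)$ for $0\le j<r$. The conditional entropies $H_j=H(t_{j+1}\mid t_1,\dots,t_j)$ thus lie in $[\ln(\alpha m),\ln m]$. Hence $H_j-H_{j+1}\le L/(r-1)$ for some $j\le r-2$.

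This difference is the mutual information of $t_{j+1}$ and $t_{j+2}$ given $t_1,\dots,t_j$. Let $p$ be their common conditional law. By Pinsker's and Jensen's inequalities, the law of $(t_{j+1},t_{j+2})$ is within $\ell_1$ distance $\sqrt{2L/(r-1)}$ of $\mathbb E\,pp^\top$. It is also the law of $(t_1,t_2)$. Applying the map $a\mapsto i_a$ does not increase this distance. ∎

**Lemma 3.** If $I$ is uniform in $[n]^m$, then for every $W\in\mathcal W$,
$$
\mathbb E\,|h_{\mathcal C_I}(W)-h_{\mathcal C}(W)|\le\frac{20}{\alpha^2\sqrt m}.
$$

*Proof.* The set $\mathcal F_I=W(\Delta+\Delta_I)\subseteq[-2,2]^n$ is compact and convex. Put
$$
Z_I=\max_{f\in\mathcal F_I}|h_{\Delta_I}(f)-h_\Delta(f)|.
$$
For $p'\in\Delta_I$, the minimax theorem gives a single $p\in\Delta$ such that $\langle p'-p,f\rangle\le Z_I$ for all $f\in\mathcal F_I$. Taking $f=W(p+p')$ yields $p'^\top Wp'-p^\top Wp\le Z_I$. The roles of $\Delta$ and $\Delta_I$ can be exchanged, so $|h_{\mathcal C_I}(W)-h_{\mathcal C}(W)|\le Z_I$.

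For $f\in[-2,2]^n$, linear programming duality gives
$$
h_{\Delta_I}(f)=\min_{|\vartheta|\le2}\big\{\vartheta+\alpha^{-1}\langle\mu_I,(f-\vartheta)_+\rangle\big\},
$$
and likewise for $\Delta$. Consequently,
$$
\alpha Z_I\le\sup_{f\in\mathcal F_I,\,|\vartheta|\le2}|\langle\mu_I-\mu,(f-\vartheta)_+\rangle| .
$$

Let $I'$ be an independent copy of $I$, and set
$$
\omega=(\mu+\mu_I+\mu_{I'})/\alpha,\qquad \mathcal G=\{Wz:0\le z\le\omega\}\supseteq\mathcal F_I.
$$
By Jensen's inequality, the expectation of the last supremum does not decrease when $\mu_I-\mu$ is replaced by $\mu_I-\mu_{I'}$ and $\mathcal F_I$ by $\mathcal G$. The class $\mathcal G$ is unchanged when $i_a$ and $i'_a$ are swapped. We may therefore symmetrize with independent uniform signs $\xi_a$. We then apply the contraction principle [25, Theorem 4.12] conditionally on $I,I'$. With suprema over $f\in\mathcal G$ and $|\vartheta|\le2$, this gives
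$$
\alpha\,\mathbb EZ_I\le\frac2m\,\mathbb E\sup\Big|\sum_a\xi_a(f_{i_a}-\vartheta)_+\Big|
\le\frac4m\,\mathbb E\sup\Big|\sum_a\xi_a(f_{i_a}-\vartheta)\Big| .
$$
The last supremum is at most $\sum_j\omega_j|\sum_a\xi_aW_{i_aj}|+2|\sum_a\xi_a|$. Its expectation is at most $(3/\alpha+2)\sqrt m\le5\sqrt m/\alpha$. ∎

**Proposition 1.** There is an absolute constant $C$ such that, for $0\le\varepsilon\le1/12$,
$$
\mathrm{lp}_\varepsilon(n,k)\le n^2(en/k)^{Cr_\varepsilon},\qquad
\mathrm{lp}^{\rm sym}_\varepsilon(n,k)\le(en/r_\varepsilon)^{Cr_\varepsilon}.
$$

*Proof.* If $r_\varepsilon=k$, describe $U^n_k$ by its $\binom nk\le(en/k)^k$ vertices. This lift is linear and symmetric.

Otherwise $k>L/\varepsilon^2$. Put $\eta=\varepsilon/6$ and $r=1+\lceil2L/\eta^2\rceil$. Then $2/k\le\eta$ and $r_\varepsilon\le r=O(r_\varepsilon)$.

For $I=(1,\dots,n)$, Lemmas 1 and 2 show that $k^2\mathcal P_I$ is an $\varepsilon$-relaxation. Its lift is symmetric and has size at most $(n+1)\binom{n+r}r$. This proves the second bound.

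For the first bound, take
$$
m=\lceil400\,\alpha^{-4}\eta^{-2}\rceil,\qquad M=\lceil4n^2\eta^{-3}\rceil .
$$
Draw independent uniform lists $I_1,\dots,I_M\in[n]^m$, and let
$$
\mathcal P=\frac1M(\mathcal P_{I_1}+\dots+\mathcal P_{I_M}).
$$
For fixed $W\in\mathcal W$, the value $h_{\mathcal P}(W)$ is an average of $M$ independent variables in $[-1,1]$. By Lemmas 1–3, its mean is within $3\eta$ of $k^{-2}h_{U^n_k}(W)$.

In the maximum norm, $\mathcal W$ has an $\eta$-net with at most $e^{n^2/\eta}$ points. By Hoeffding's inequality, $h_{\mathcal P}$ is within $\eta$ of its mean on the whole net, except with probability at most
$$
2e^{n^2/\eta-M\eta^2/2}\le2e^{-n^2/\eta}.
$$
Both $h_{\mathcal P}$ and $k^{-2}h_{U^n_k}$ are 1-Lipschitz in the maximum norm. Outside the exceptional event, the Hausdorff distance between $\mathcal P$ and $k^{-2}U^n_k$ is therefore at most $6\eta=\varepsilon$. It follows that $k^2(\mathcal P+\varepsilon\mathcal B)$ is an $\varepsilon$-relaxation.

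Sizes add under Minkowski sums, and $\mathcal B$ has $n(n+1)$ vertices. The total size is at most
$$
M(m+1)\binom{m+r}r+n(n+1).
$$
Since $m/r=O(\alpha^{-4})$, we have $\binom{m+r}r\le(e(1+m/r))^r=e^{O(Lr)}$. The factors $m+1$ and $M/n^2$ are also $e^{O(Lr)}$. ∎

## 5. Lower bounds for semidefinite relaxations

We first prove an inequality satisfied by slack matrices of small lifts whose objectives are indexed by a cube $\{-1,1\}^m$. It is useful when $m$ is within a constant factor of the exponent we aim for. We then construct dense objectives with bounded coefficients that depend on only that many bits.

### 5.1. An inequality for slack matrices

Functions on $\{-1,1\}^m$ are identified with their multilinear extensions. We write $u^J=\prod_{a\in J}u_a$. For a scalar- or matrix-valued function $F$, put $\|F\|_p=(\mathbb E_u\|F(u)\|_{\rm F}^p)^{1/p}$, where $u$ is uniform, $p\in\{2,4\}$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

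**Lemma 4.** Let $0<\nu\le1$, $\lambda\ge1$ and $\rho=\nu(2\lambda^2)^{-1-\nu}$. Suppose that $A\pm B\in\mathcal S^R_+$. Then there is $\Gamma\in\mathcal S^{2R}_+$ such that
$$
A+\rho uB=\begin{pmatrix}\mathrm{Id}\\ \lambda^{-1}u\,\mathrm{Id}\end{pmatrix}^{\!\top}\Gamma\begin{pmatrix}\mathrm{Id}\\ \lambda^{-1}u\,\mathrm{Id}\end{pmatrix}\quad(u=\pm1)
$$
and
$$
\operatorname{tr}\Gamma^{1+\nu}\le\tfrac12\operatorname{tr}(A+B)^{1+\nu}+\tfrac12\operatorname{tr}(A-B)^{1+\nu}.
$$

*Proof.* Put $X=A+\rho B$ and $Y=A-\rho B$, and define
$$
E=\frac{X^{1/2}+Y^{1/2}}2,\qquad F=\frac{X^{1/2}-Y^{1/2}}2,\qquad
\Gamma=\begin{pmatrix}E\\ \lambda F\end{pmatrix}\begin{pmatrix}E\\ \lambda F\end{pmatrix}^{\!\top}.
$$
The identity holds because $(E+uF)^2=A+\rho uB$.

The nonzero eigenvalues of $\Gamma$ are those of $Z=E^2+\lambda^2F^2$. Since $E^2+F^2=A$ and $\rho\le1/2$, we have $Z\preceq\lambda^2A\preceq2\lambda^2X$. The function $Z\mapsto\operatorname{tr}Z^{1+\nu}$ is convex and $t\mapsto t^\nu$ is operator monotone. Hence
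$$
\operatorname{tr}Z^{1+\nu}-\operatorname{tr}A^{1+\nu}
\le(1+\nu)(\lambda^2-1)\operatorname{tr}(Z^\nu F^2)
\le(1+\nu)\lambda^2(2\lambda^2)^\nu\operatorname{tr}(X^\nu F^2). \tag{2}
$$

Let $x_i$ and $y_j$ be the eigenvalues of $X$ and $Y$. Choose orthonormal eigenbases, and let $w_{ij}$ be the squared inner product of the corresponding eigenvectors. For $x,y\ge0$, not both zero,
$$
x^\nu(\sqrt x-\sqrt y)^2\le\max(x,y)^{\nu-1}(x-y)^2\le\nu^{-1}(x^\nu-y^\nu)(x-y).
$$
Therefore
$$
\operatorname{tr}(X^\nu F^2)=\frac14\sum_{i,j}w_{ij}\,x_i^\nu(\sqrt{x_i}-\sqrt{y_j})^2
\le\frac1{4\nu}\operatorname{tr}\big[(X^\nu-Y^\nu)(X-Y)\big]. \tag{3}
$$

Finally, let
$$
\varphi(t)=\tfrac12\operatorname{tr}(A+tB)^{1+\nu}+\tfrac12\operatorname{tr}(A-tB)^{1+\nu}-\operatorname{tr}A^{1+\nu}.
$$
This function is even and convex on $[-1,1]$, and $\varphi(0)=0$. Thus $\varphi'(\rho)\le2\varphi(1)$. The trace on the right of (3) equals $4\rho\varphi'(\rho)/(1+\nu)$. The right side of (2) is consequently at most $(2\lambda^2)^{1+\nu}\rho\,\varphi(1)/\nu=\varphi(1)$, as required. ∎

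**Lemma 5.** There is an absolute constant $\rho_0\in(0,1)$ with the following property. Let $2\le D\le m$ with $D$ even, and let
$$
\rho=\rho_0(D/m)^{1/40}. \tag{4}
$$
For every $Q:\{-1,1\}^m\to\mathcal S^R_+$ with $Q(u)\preceq\mathrm{Id}$, there is $P:\{-1,1\}^m\to\mathcal S^R_+$ of degree at most $D$ such that
$$
\|Q(\rho\,\cdot)-P\|_2\le3Re^{-3D}.
$$

*Proof.* Take $\nu=1/40$ and $\lambda^2=3e^{12}(2em/D)^{\nu/(1+\nu)}$. The value of $\rho$ in Lemma 4 then has the form (4).

We claim that for every $R$ and every $Q:\{-1,1\}^m\to\mathcal S^R_+$, there is $\Gamma\in\mathcal S_+^{2^mR}$, with blocks indexed by subsets of $[m]$, such that on the cube
$$
Q(\rho u)=\sum_{J,J'}\lambda^{-|J|-|J'|}u^Ju^{J'}\Gamma_{J,J'},\qquad
\operatorname{tr}\Gamma^{1+\nu}\le\mathbb E_u\operatorname{tr}Q(u)^{1+\nu}. \tag{5}
$$
Keep $\lambda$ and $\rho$ fixed and use induction on the number of variables. For each value of $u'=(u_2,\dots,u_m)$, apply Lemma 4 in the variable $u_1$. This gives a matrix $Q'(u')\in\mathcal S^{2R}_+$. The identity of Lemma 4 extends multilinearly in $u'$, so it remains valid at $\rho u'$. The induction hypothesis applied to $Q'$ proves (5).

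Let $G_J$ be $\lambda^{-|J|}$ times block row $J$ of $\Gamma^{1/2}$, and put $G(u)=\sum_Ju^JG_J$. Then $G(u)G(u)^\top=Q(\rho u)\preceq\mathrm{Id}$ on the cube. Moreover $\operatorname{tr}\Gamma^{1+\nu}\le R$. For $j>D/2$, Hölder's inequality for Schatten norms gives
$$
\sum_{|J|=j}\|G_J\|_{\rm F}^2=\lambda^{-2j}\sum_{|J|=j}\operatorname{tr}\Gamma_{J,J}
\le R\,\lambda^{-2j}\binom mj^{\nu/(1+\nu)}\le R\,(3e^{12})^{-j}.
$$

Write $G=G'+G''$, where $G'$ collects the terms of degree at most $D/2$. Bonami's inequality [28, Chapter 9] states that $\|f\|_4^2\le\sum_J3^{|J|}\hat f(J)^2$ for scalar $f$. Applying it to each entry and using the triangle inequality, we get
$$
\|G''\|_2^2\le\|G''\|_4^2\le R\sum_{j>D/2}e^{-12j}\le Re^{-6D}.
$$
Take $P=G'G'^\top$. Since
$$
GG^\top-P=GG''^\top+G''G^\top-G''G''^\top,
$$
the error is at most $2\|G''\|_2+\|G''\|_4^2\le3Re^{-3D}$. ∎

The *psd rank* of a nonnegative matrix $M$ is the least $R$ such that $M(x,u)=\operatorname{tr}(A_xQ(u))$ with $A_x,Q(u)\in\mathcal S^R_+$. We use two standard facts.

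* If $K$ has a lift of size $R$, the slack matrix of finitely many points of $K$ and finitely many inequalities valid for $K$ has psd rank at most $R+1$ [21, 10].
* If $M$ has psd rank at most $R$ and entries at most $H$, the factors can be chosen with $Q(u)\preceq\mathrm{Id}$ and $A_x\preceq RH\,\mathrm{Id}$ [14, Corollary 6.8].

**Lemma 6.** Let $D,m,\rho$ be as in Lemma 5. For each $x$ in a finite set, let $v_x\in[-1,1]^m$ and let $f_x$ be a multilinear polynomial of degree at most $D$. With $x,x'$ independent and uniform, put
$$
\Xi=\mathbb E_{x,x'}\Big|\sum_{|J|\le D}v_x^Jv_{x'}^J\Big| .
$$
Let $\tau\in\mathbb R$ and $\chi:\{-1,1\}^m\to\mathbb R$. If the matrix $M(x,u)=\tau+\chi(u)-f_x(u)$ has entries in $[0,H]$ and psd rank at most $R$, then
$$
\mathbb E_xf_x(\rho v_x)\le\tau+\sqrt\Xi\,\big(\|\chi\|_2+3HR^3e^{-3D}\big).
$$

*Proof.* Let $\Phi_x(u)=\sum_{|J|\le D}v_x^Ju^J$. If $f$ has degree at most $D$, then $\mathbb E_u\Phi_x(u)f(u)=f(v_x)$. This number is nonnegative whenever $f$ is nonnegative on the cube.

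Choose normalized factors $A_x,Q(u)$ as above, and put $Y(u)=\mathbb E_x\Phi_x(u)A_x$. Parseval's identity gives
$$
\|\mathbb E_x\Phi_x\|_2^2\le\Xi,\qquad\|Y\|_2^2\le R^3H^2\,\Xi .
$$
Let $P$ be given by Lemma 5. Each function $\operatorname{tr}(A_xP(u))$ is nonnegative on the cube and has degree at most $D$. Hence $\mathbb E_u\operatorname{tr}(Y(u)P(u))\ge0$, and the Cauchy–Schwarz inequality gives
$$
\mathbb E_u\operatorname{tr}\big(Y(u)Q(\rho u)\big)\ge-3\sqrt\Xi\,HR^3e^{-3D}.
$$
The left side equals $\mathbb E_{x,u}\Phi_x(u)M(x,\rho u)$. Since $\|\chi(\rho\,\cdot)\|_2\le\|\chi\|_2$, it is at most $\tau+\sqrt\Xi\,\|\chi\|_2-\mathbb E_xf_x(\rho v_x)$. ∎

### 5.2. Dense objectives depending on few bits

For positive integers $s,q$, put
$$
V=[s]\times[q],\qquad \ell=\ln(eq),\qquad N=\binom s2,\qquad\delta=\min\{1,\sqrt{\ell/s}\}.
$$
We call the two-element subsets of $V$ *edges*. For $T\subseteq V$, let $y^T$ be the incidence vector of the edges contained in $T$, and let $\mathcal Q=\operatorname{conv}\{y^T:T\subseteq V\}$. Each $x\in[q]^s$ defines a transversal $T_x=\{(i,x_i):i\in[s]\}$.

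**Proposition 2.** There is an absolute integer constant $\Lambda\ge2$ with the following property. Suppose that $s,q\ge\Lambda$, and that either (a) $s\ge\Lambda\ell$ or (b) $s\le\ell$. Let $K$ contain all the points $y^{T_x}$, and let every point of $K$ be within $\ell_1$ distance $\delta N/32$ of $\mathcal Q$. Then every lift of $K$ has size at least $e^{s\ell/\Lambda}$.

*Proof.* Let $K$ have a lift of size $R$. Intersecting with a hyperplane does not increase the size, so we may assume that $\sum_ey_e=N$ on $K$. Below, $g$ is a sufficiently large absolute integer, and $\Lambda$ is sufficiently large in terms of $g$.

*Step 1: parameters.* Choose an even integer $D$ with $s\ell/g^3\le D\le2s\ell/g^3$. We define sets $E_1,\dots,E_m$, each consisting of $b$ pairs from $[s]$. A pair that lies in one of these sets is *active*, and every active pair will lie in exactly $\kappa$ of them.

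* In case (a), $g^{10}D\le N$. Take $m=g^{10}D$, $\kappa=1$ and $b=\lfloor N/m\rfloor$, and choose the sets disjoint.
* In case (b), $g^{10}D\ge N$. Take $b=1$, $\kappa=\lceil g^{10}D/N\rceil$ and $m=\kappa N$, and use every pair $\kappa$ times.

Let $N'$ be the number of active pairs. In both cases,
$$
g^{10}D\le m\le2g^{10}D,\qquad mb=\kappa N',\qquad N/2\le N'\le N,\qquad\kappa\le D.
$$

Let $\rho$ be given by (4), and put
$$
\theta=\frac1{2g^3},\qquad \beta=\frac{\rho\theta}b\,\mathbb E|\xi_1+\dots+\xi_b|,
$$
where the $\xi_i$ are independent uniform signs. Khintchine's inequality gives $\beta\ge\rho\theta/\sqrt{3b}$. Therefore
$$
\beta^2\kappa\ge\frac{\rho^2\theta^2m}{3N'}\ge\frac{\rho_0^2\sqrt g}{12}\cdot\frac\ell s\ge2^{13}\,\frac\ell s. \tag{6}
$$

Let $p_0$ and $p_1$ be the probabilities that a sum of $\kappa$ independent signs is at least $\beta\kappa/2$, when the signs have mean $0$ and mean $\beta$, respectively. Put $\gamma=p_1-p_0$. In case (a), $p_0=1/2$ and $\gamma=\beta/2$. In case (b), Hoeffding's inequality bounds both $p_0$ and $1-p_1$ by $e^{-\beta^2\kappa/8}\le1/4$. By (6), $\gamma\ge\delta/2$ in both cases.

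*Step 2: the objectives.* An edge $\{(i,c),(j,c')\}$ with $i\ne j$ *lies over* the pair $\{i,j\}$. Choose independent uniform signs $\sigma_{a,e}$ for every $a\in[m]$ and every edge $e$ over a pair of $E_a$. Set $\sigma_{a,e}=0$ in all other cases.

For $u\in\{-1,1\}^m$ and an edge $e$ over an active pair, define
$$
W_e(u)=\mathbf 1\Big[\sum_a\sigma_{a,e}u_a\ge\beta\kappa/2\Big]-p_0 .
$$
Put $W_e(u)=0$ for the other edges. All these coefficients lie in $[-1,1]$. For $x\in[q]^s$, define
$$
f_x(u)=\langle W(u),y^{T_x}\rangle,\qquad
v_x(a)=\theta\operatorname{sgn}\Big(\sum_{e\subseteq T_x}\sigma_{a,e}\Big),
$$
with $\operatorname{sgn}0=0$. The degree of $f_x$ is at most $\kappa\le D$.

The value $f_x(\rho v_x)$ is the expectation of $f_x(u)$ when the coordinates of $u$ are independent with means $\rho v_x(a)$. Draw $\sigma$, and then draw $u$ in this way. For a fixed edge $e\subseteq T_x$ over an active pair, the $\kappa$ nonzero products $\sigma_{a,e}u_a$ are independent signs of mean $\beta$. With $\tau=\gamma N/4$, we obtain
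$$
\mathbb E_\sigma f_x(\rho v_x)=\gamma N'\ge2\tau. \tag{7}
$$

*Step 3: the value of a typical objective on $K$.* Fix $u$ and put $\eta=\gamma/16$. As functions of $\sigma$, the coefficients $W_e(u)$ are independent and centered. A sum of at most $M$ of them exceeds $\eta M$ with probability at most
$$
e^{-\beta^2\kappa M/512}\le e^{-16\ell M/s}. \tag{8}
$$
In case (a), this is Hoeffding's inequality. In case (b), at least $M/32$ of the indicators must equal 1. That event has probability at most $2^Mp_0^{M/32}$, and (8) follows from (6).

Apply (8) to each $T\subseteq V$, with $t=\max\{|T|,s\}$ and $M=\binom t2\ge ts/4$. At most $e^{t\ell}$ sets correspond to a given $t$, and each fails with probability at most $e^{-4t\ell}$. Hence, except with probability $2e^{-3s\ell}$, the inequality
$$
\langle W(u),y'\rangle\le\eta\Big(N+\sum_e y'_e\Big) \tag{9}
$$
holds at all points $y^T$, and so on all of $\mathcal Q$.

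Every $y\in K$ is within distance $\eta N$ of some $y'\in\mathcal Q$. Since $y'\ge0$ and $\sum_e y_e=N$, both $\|y'\|_1$ and $\|y\|_1$ are at most $2N$. Thus $h_K(W(u))\le2N$ always, and $h_K(W(u))\le4\eta N=\tau$ when (9) holds.

Put $\chi(u)=(h_K(W(u))-\tau)_+$. Then
$$
\mathbb E_\sigma\|\chi\|_2^2\le8N^2e^{-3s\ell}\le(3Ne^{-3D})^2. \tag{10}
$$
For every $\sigma$, the matrix $\tau+\chi(u)-f_x(u)$ is a slack matrix of $K$. Its entries lie in $[0,3N]$, and its psd rank is at most $R+1$.

*Step 4: the estimate of $\Xi$.* Let $x,x'$ be independent and uniform, and let $j$ be the number of positions where they agree. Since $q\ge\Lambda$,
$$
\Pr[j>s/g^2]\le2^sq^{-s/g^2}\le e^{-s\ell/(2g^2)}\le e^{-gD/4}.
$$

Fix $x,x'$ with $j\le s/g^2$. The sums defining $v_x(a)$ and $v_{x'}(a)$ each contain $b$ signs. Let $b_a$ be the number of signs they share. Then
$$
\sum_ab_a\le\kappa\binom j2\le\kappa N/g^4\le 2mb/g^4 .
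$$
The function $\operatorname{sgn}(\xi_1+\dots+\xi_b)$ is symmetric and has mean zero. The correlation of the two copies is its squared Fourier mass on subsets of the shared coordinates. At each positive degree, these subsets form a fraction at most $b_a/b$ of all subsets. It follows that
$$
0\le\mathbb E_\sigma\langle v_x,v_{x'}\rangle\le\theta^2\sum_ab_a/b\le2\theta^2m/g^4 .
$$

The products $w_a=v_x(a)v_{x'}(a)$ are independent and bounded in absolute value by $\theta^2$. Their sum deviates from its mean by more than $\theta^2m/g^4$ with probability at most $2e^{-m/(2g^8)}\le2e^{-g^2D/2}$. Consequently, except with probability $3e^{-gD/4}$ over $(\sigma,x,x')$,
$$
\Big|\sum_aw_a\Big|+\frac12\sum_aw_a^2\le\frac{3\theta^2m}{g^4}+\frac{\theta^4m}2\le2D. \tag{11}
$$

For complex $\zeta$ with $|\zeta|=1$, we have $|1+\zeta w_a|\le\exp(w_a\operatorname{Re}\zeta+w_a^2/2)$. Under (11), Cauchy's estimate therefore bounds each coefficient of $\prod_a(1+\zeta w_a)$ by $e^{2D}$. This gives
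$$
\Big|\sum_{|J|\le D}w^J\Big|\le(D+1)e^{2D}\le e^{3D}.
$$
Without (11), the same sum is at most $(em/D)^D\le(2eg^{10})^D$ in absolute value. Hence
$$
\mathbb E_\sigma\Xi\le e^{3D}+3e^{-gD/4}(2eg^{10})^D\le e^{4D}. \tag{12}
$$

*Step 5: conclusion.* Apply Lemma 6 for each $\sigma$ and take expectations. By (7), (10), (12) and the Cauchy–Schwarz inequality,
$$
2\tau\le\tau+e^{2D}\big(3N+9N(R+1)^3\big)e^{-3D}.
$$
Thus
$$
(R+1)^3\ge\frac{\gamma e^D}{48}\ge \frac{e^{s\ell/g^3}}{96\sqrt s}.
$$
For $\Lambda$ large enough, this implies $R\ge e^{s\ell/\Lambda}$. ∎

### 5.3. The optimal sizes

Put $\varepsilon_0=2^{-11}\Lambda^{-2}$. In the next statement, $K$ only has to be close to the larger polytope $U^n$.

**Proposition 3.** There is an absolute constant $c>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, and suppose that
$$
U^n_k\subseteq K\subseteq U^n+2\varepsilon k^2\mathcal B .
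$$
Then every lift of $K$ has size at least $\max\{\sqrt n,(en/k)^{cr_\varepsilon}\}$, and every symmetric lift has size at least $(en/r_\varepsilon)^{cr_\varepsilon}$.

*Proof.* Let $K=\pi(\mathcal S^R_+\cap\mathcal A)$. The set $K$ is bounded and has dimension at least $n-1\ge1$. So $\mathcal A$ is a proper affine subspace, and $n-1\le R(R+1)/2-1$. In particular $R^2\ge n$. If $r_\varepsilon<4\Lambda^2/\varepsilon_0^2$, this already proves all the claims for small enough $c$. We assume from now on that $r_\varepsilon\ge4\Lambda^2/\varepsilon_0^2$.

*The embedding.* Take $q=\max\{\Lambda,\lceil n/k\rceil\}$, so that $\ell\ge L$ and $q\le\Lambda n/k$. Let $s_1=\lfloor\varepsilon_0^2r_\varepsilon\rfloor$. Put $s=\lfloor\ell\rfloor$ if $\ell<s_1<\Lambda\ell$, and $s=s_1$ otherwise. Then (a) or (b) of Proposition 2 holds, and
$$
\Lambda\le\frac{\varepsilon_0^2r_\varepsilon}{4\Lambda}\le s\le\varepsilon_0^2r_\varepsilon,\qquad\varepsilon\le\varepsilon_0\delta. \tag{13}
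$$

Let $w=\lfloor k/(2\Lambda s)\rfloor$. We have $w\ge1$, $ws\ge k/(4\Lambda)$ and $wsq\le n/2$. We can therefore choose disjoint blocks $B_z\subseteq[n]$ of size $w$, one for each $z\in V$, and a further disjoint set $B_0$ of size $k-ws$. The sets
$$
S_x=B_0\cup\bigcup_{z\in T_x}B_z\qquad(x\in[q]^s)
$$
have cardinality $k$. Define a linear map $\psi$ on $\mathcal S^n$ by
$$
\psi(X)_{\{z,z'\}}=w^{-2}\sum_{i\in B_z,\ j\in B_{z'}}X_{ij}.
$$
It sends $1_{S_x}1_{S_x}^\top$ to $y^{T_x}$. For an arbitrary $S\subseteq[n]$, it sends $1_S1_S^\top$ to $\mathbb E\,y^T$, where $T$ contains each $z$ independently with probability $|S\cap B_z|/w$. Thus $\psi(U^n)\subseteq\mathcal Q$.

Moreover $\|\psi(X)\|_1\le\|X\|_1/(2w^2)$. By (13), the distance from any point of $\psi(K)$ to $\mathcal Q$ is at most
$$
\varepsilon k^2/w^2\le16\Lambda^2\varepsilon s^2\le64\Lambda^2\varepsilon N\le\delta N/32 .
$$
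Proposition 2 now gives the following statement.

$(\ast)$ Every lift of a subset of $K$ that contains all the matrices $1_{S_x}1_{S_x}^\top$ has size at least $e^{s\ell/\Lambda}$.

Applied to $K$ itself, together with (13) and $\ell\ge L$, this proves the first claim.

*Symmetric lifts.* Suppose now that the lift is symmetric. For each $k$-set $S$, let $Z_S$ be the unique preimage of $1_S1_S^\top$ in $\mathcal S^R_+\cap\mathcal A$ of least Frobenius norm. Uniqueness implies $Z_{gS}^{1/2}=O_gZ_S^{1/2}O_g^\top$ for every permutation $g$. The entries of $S\mapsto Z_S^{1/2}$ therefore span a permutation-invariant space $\mathcal V$ of functions on $k$-sets, with $\dim\mathcal V\le R^2$.

The space of all functions on $k$-sets is a direct sum of pairwise nonisomorphic irreducible modules $\mathcal V_0,\dots,\mathcal V_k$. Here $\dim\mathcal V_j=\binom nj-\binom n{j-1}$, and $\mathcal V_0\oplus\dots\oplus\mathcal V_j$ consists of the polynomials of degree at most $j$ in $1_S$ (see [18] and the references there). Let $d$ be the largest index with $\mathcal V_d\subseteq\mathcal V$. Then $1\le d\le n/2$, all functions in $\mathcal V$ have degree at most $d$, and $R^2\ge\binom nd/n$. Since also $R^2\ge n$,
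$$
R^4\ge\binom nd. \tag{14}
$$

We claim that $d\ge s/(4\Lambda^2)$. We may assume $d\le s$. Each coordinate of $1_{S_x}$ is either constant or one of the $sq$ indicators $\mathbf 1[z\in T_x]$. Hence
$$
Z_{S_x}^{1/2}=\sum_{i=1}^{R'}\phi_i(x)G_i,\qquad R'\le(esq/d)^d,
$$
where the $\phi_i$ are the multilinear monomials of degree at most $d$ in these indicators, and $G_i\in\mathcal S^R$.

The linear map $\Psi(Y)=\sum_{i,j}Y_{ij}G_iG_j$ sends $\mathcal S^{R'}_+$ into $\mathcal S^R_+$, and it sends $\phi(x)\phi(x)^\top$ to $Z_{S_x}$. Thus $\pi(\Psi(\mathcal S^{R'}_+)\cap\mathcal A)$ is a subset of $K$ that contains every $1_{S_x}1_{S_x}^\top$ and has a lift of size $R'$. By $(\ast)$, $(esq/d)^d\ge e^{s\ell/\Lambda}$. With $t=d/s$ and $\ell\ge1$, this gives
$$
1/\Lambda\le t\ln(e/t)\le2\sqrt t,
$$
which proves the claim.

Finally, let $d_0=\min\{d,s\}$. By (13) and the claim, $d_0\le r_\varepsilon$ and $d_0=\Omega(r_\varepsilon)$. Inequality (14) gives $R^4\ge\binom n{d_0}\ge(n/r_\varepsilon)^{d_0}$. Since $n/r_\varepsilon\ge2$, the second claim follows. ∎

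**Theorem 1.** There are absolute constants $\varepsilon_0,c,C>0$ such that, for all $1\le k\le n/2$ and $0\le\varepsilon\le\varepsilon_0$,
$$
\max\Big\{\sqrt n,\ \Big(\frac{en}k\Big)^{cr_\varepsilon}\Big\}\le\mathrm{sdp}_\varepsilon(n,k)\le\mathrm{lp}_\varepsilon(n,k)\le n^2\Big(\frac{en}k\Big)^{Cr_\varepsilon},
$$
where $r_\varepsilon=\min\{k,\varepsilon^{-2}\ln(en/k)\}$.

**Theorem 2.** Under the same assumptions,
$$
\Big(\frac{en}{r_\varepsilon}\Big)^{cr_\varepsilon}\le\mathrm{sdp}^{\rm sym}_\varepsilon(n,k)\le\mathrm{lp}^{\rm sym}_\varepsilon(n,k)\le\Big(\frac{en}{r_\varepsilon}\Big)^{Cr_\varepsilon}.
$$

*Proof of Theorems 1 and 2.* Combine Propositions 1 and 3. ∎

The unconstrained polytope is covered as well.

**Corollary 1.** Let $n\ge2$, $0\le\varepsilon\le\varepsilon_0/5$ and $r=\min\{n,\varepsilon^{-2}\}$. Among the sets $K$ with $U^n\subseteq K\subseteq U^n+\varepsilon n^2\mathcal B$, the smallest size of a lift, linear or semidefinite, lies between $\max\{\sqrt n,2^{\Omega(r)}\}$ and $n^22^{O(r)}$. For symmetric lifts it is $(en/r)^{\Theta(r)}$.

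*Proof.* For the lower bounds, apply Proposition 3 with $k=\lfloor n/2\rfloor$ and accuracy $5\varepsilon$. For the upper bounds, note that taking the leading principal submatrix of order $n$ maps $U^{2n}_n$ onto $U^n$ and does not increase the norm. Apply this map to the $(\varepsilon/2)$-relaxations of $U^{2n}_n$ given by Proposition 1. ∎

## 6. Concluding remarks

Corollary 1 identifies the $\ell_1$ error at which the Boolean quadric polytope stops requiring exponential size. Semidefinite lifts need size $2^{\Omega(n)}$ for error $O(n^{3/2})$, while linear lifts of size $2^{o(n)}$ exist for error $\omega(n^{3/2})$.

The construction also applies to cuts. The linear map
$$
X\mapsto\Big(\frac1n\sum_{l=1}^{2n}(X_{il}+X_{jl})-2X_{ij}\Big)_{1\le i<j\le n}
$$
sends $U^{2n}_n$ onto the cut polytope and at most doubles $\ell_1$ distances. A single linear program of size $n^22^{O(1/\varepsilon^2)}$ therefore approximates Max-Cut within $\varepsilon n^2$ on all graphs with $n$ vertices.

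We have not optimized the constants, and the value of $\varepsilon_0$ given by the proof is very small. The nonsymmetric relaxation of Proposition 1 is built at random, with failure probability exponentially small in $n^2$. It would be useful to have an explicit construction of the same size.
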